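# Approximating $\ell^4$-based Dictionary Learning without a Model: Rounding, Hardness, and a Marchenko–Pastur Threshold

Claude

*Autonomous unpublished manuscript*

## Abstract

Maximizing the $\ell^4$-norm over the orthogonal group is a sparse counterpart of PCA. Unlike PCA, it comes with guarantees only under generative models. We study it in the worst case. For data of bounded effective sparsity, we give a polynomial-time algorithm that attains $1/3-\varepsilon$ of the global optimum, with no distributional assumption. If an optimal basis consists of fixed points of the one-vector iteration, as it does in PCA, the ratio improves to $(8/3\pi)^4-\varepsilon$, where $(8/3\pi)^4\approx0.519$. We prove that exceeding this constant is NP-hard under randomized reductions, even on data that satisfy the fixed-point condition to any prescribed accuracy. The optimal rounding is volume sampling followed by one polar projection. Its analysis rests on a new inequality: in every dimension, a volume sample from a tight frame has expected nuclear norm at least the Marchenko–Pastur value.

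## 1 Introduction

Dictionary learning looks for a basis in which data have few large coefficients. For $Y=[y_1,\dots,y_p]\in\mathbb R^{n\times p}$, Zhai et al. (2020a) proposed the program

$$\mathrm{OPT}=\max_{W\in\mathsf O(n)}F(W),\qquad F(W)=\|W^*Y\|_4^4=\sum_i f(w_i),\qquad f(w)=\|w^*Y\|_4^4. \tag{1}$$

They solve it by *matching, stretching, and projection* (MSP):

$$W\leftarrow\mathcal P\big[Y(Y^*W)^{\circ3}\big]. \tag{2}$$

Here $\mathcal P[H]$ is an orthogonal polar factor of $H$, so $\langle\mathcal P[H],H\rangle$ is the nuclear norm $\|H\|_*$.

Our starting point is the work of Zhai, Mehta, Zhou and Ma (2020b). They interpret (1) as PCA with $\ell^2$ replaced by $\ell^4$. They connect it through Stiefel manifolds to the one-vector problem $\max_{\|w\|=1}f(w)$, and analyze it for contaminated Bernoulli–Gaussian data. They also apply it to images, which they note do not follow that model.

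PCA needs no model: its optimum can be computed for every data matrix, one direction at a time. We ask how much of this survives for (1).

**Related Works.** Recovery theorems for dictionary learning assume random coefficients or a planted decomposition (Spielman et al., 2012; Sun et al., 2015; Barak et al., 2015; Ma et al., 2016; Schramm & Steurer, 2017). Jin (2026) proved that the population Bernoulli–Gaussian objective has no spurious local maxima. For arbitrary data, Bhaskara & Tai (2019) give bicriteria guarantees with enlarged, non-orthogonal dictionaries. He & Kressner (2024) approximate the off-diagonal error in joint diagonalization within a polynomial factor.

Program (1) is also the quartimax problem of factor analysis (Neuhaus & Wrigley, 1954). We know of no earlier dimension-free approximation algorithm for it on worst-case sparse data. Such algorithms exist for *quadratic* objectives over orthogonal matrices (Naor et al., 2013). In that setting, Bandeira et al. (2016) obtain the constant $8/3\pi$ from a Gaussian matrix. Our vectors must be chosen from a given frame, so their distribution can be far from Gaussian.

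Some restriction on the data is to be expected, since even the one-vector problem is hard to approximate in general (Barak et al., 2012).

**Our Contributions.** Write $\kappa=8/(3\pi)$ and $\rho=\kappa^4$.

1. We prove that volume sampling from any tight frame, followed by polar projection, retains correlation at least $\kappa$ (Theorem 2.3).
2. We turn this into an algorithm for (1). On sparse data it has ratio $1/3-\varepsilon$, and ratio close to $\rho$ when a near-optimal basis consists of approximate one-vector fixed points (Theorem 3.2). The error bound also covers linear sparsity with a small constant.
3. We prove that no ratio above $\rho$ is achievable on that class unless $\mathrm{NP}\subseteq\mathrm{BPP}$ (Theorem 3.3).

Without the fixed-point condition, our bounds $1/3$ and $\rho$ do not match.

## 2 $\ell^4$-Maximization versus PCA

### 2.1 One Direction at a Time

For PCA, greedy deflation is optimal for every number of components. For $\ell^4$ it loses at most a constant factor.

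**Proposition 2.1 (Deflation)** *Let $Y$ be arbitrary and $0<\alpha\le1$. Let $u_1,\dots,u_n$ be orthonormal, with $f(u_i)\ge\alpha f(w)$ for all unit $w\perp u_1,\dots,u_{i-1}$. Then for every $k$ and all orthonormal $w_1,\dots,w_k$,*

$$\sum_{i\le k}f(u_i)\ge\frac{\alpha}{\pi^2}\sum_{i\le k}f(w_i).$$

**Proof** See Appendix A.1. ∎

Bounds of this kind are known in the theory of summing operators (see König, 1986). Our proof is a form of Carlson's (1934) inequality. To do better, we optimize all directions together.

### 2.2 From Frames to Bases

A *frame* is a finite family of unit vectors $u_a$ with weights $c_a>0$ such that $\sum_ac_au_au_a^*=I$. Its *value* is $\sum_ac_af(u_a)$. Orthonormal bases are frames, so maximizing the value relaxes (1).

We round a frame by *volume sampling* (Deshpande et al., 2006; Hough et al., 2006). Start with $Q_0=I$. For $j=0,\dots,n-1$, pick $a$ with probability $c_a\|Q_ju_a\|^2/(n-j)$, and set

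$$q_{j+1}=\frac{Q_ju_a}{\|Q_ju_a\|},\qquad Q_{j+1}=Q_j-q_{j+1}q_{j+1}^*. \tag{3}$$

Let $S$ be the set of the $n$ chosen indices.

**Proposition 2.2 (Gram–Schmidt Rounding)** *For every $Y$ and every frame,*

$$\mathbb E\sum_jf(q_j)\ge\tfrac13\sum_ac_af(u_a).$$

**Proof** See Appendix A.2. ∎

This is a randomized version of the argument of Dvoretzky & Rogers (1950); compare Tomczak-Jaegermann (1979). It favors the vectors chosen early. Polar projection treats all vectors alike, and gives our main inequality.

**Theorem 2.3 (Polar Rounding)** *Take any frame and any numbers $b_a\ge0$. Let $H=[b_au_a]_{a\in S}$ and $[w_a]_{a\in S}=\mathcal P[H]$. Then*

$$\mathbb E\|H\|_*\ge\kappa\sum_ac_ab_a,\qquad \mathbb E\sum_{a\in S}b_a\langle u_a,w_a\rangle^4\ge\rho\sum_ac_ab_a. \tag{4}$$

**Proof** See Appendix A.3. ∎

The constant $\kappa$ is the limiting mean singular value of a normalized square Gaussian matrix. So no frame does worse than generic vectors in high dimension. Independent sampling lacks this property: on a large orthonormal basis it gives only $\mathbb E\sqrt{\mathrm{Poisson}(1)}\approx0.77<\kappa$.

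If each $u_a$ is a one-vector fixed point and $b_a=f(u_a)$, then $\mathcal P[H]$ is exactly one MSP step (2) applied to the sampled vectors.

## 3 Approximability of $\ell^4$-Norm Maximization

### 3.1 Deterministic Conditions on the Data

Assume $Y\neq0$. Define the fourth-moment operator on symmetric matrices, and its seminorm, by

$$T(X)=\sum_j(y_j^*Xy_j)\,y_jy_j^*,\qquad\|X\|_T^2=\langle X,T(X)\rangle.$$

Thus $f(w)=\|ww^*\|_T^2$. Let $\mathcal E_m$ be the sum of the $mn$ largest eigenvalues of $T$, padded with zeros if necessary. The matrices $w_iw_i^*$ are orthonormal, so

$$\mathrm{OPT}\le\mathcal E_m\le\operatorname{tr}T=\sum_j\|y_j\|_2^4.$$

**Effectively sparse data:** We call $Y$ *effectively $s$-sparse* if $\sum_j\|y_j\|_2^4\le s\cdot\mathrm{OPT}$. This holds whenever the columns are $s$-sparse in some orthonormal basis, whatever their supports and values. It still holds, with a larger $s$, after appending arbitrary outliers whose total $\sum\|y\|_2^4$ is $O(\mathrm{OPT})$.

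**Aligned data:** For a unit vector $d$ and $D\in\mathsf O(n)$, put

$$r(d)=\|Y(Y^*d)^{\circ3}-f(d)d\|_2,\qquad R(D)=\sum_ir(d_i).$$

We call $Y$ *$\varepsilon$-aligned* if $F(D)-R(D)\ge(1-\varepsilon)\mathrm{OPT}$ for some $D$.

The analogous residual in PCA vanishes at an eigenbasis. For a population, $R(D)=0$ whenever $D^*y$ is invariant under coordinate sign changes. This allows non-uniform sparsity, dependent supports, isotropic noise and rotation-invariant outliers.

### 3.2 Algorithm and Guarantee

We work in real arithmetic. Convex programs need only be solved to inverse-polynomial relative accuracy. A *density matrix* is a positive semidefinite matrix of trace one.

The first step lists candidate density matrices. It adapts the nets of Brandão & Harrow (2015) and the Gaussian sampling of Ma et al. (2016). Let $V_l$ be orthonormal eigenmatrices of $T$ with decreasing eigenvalues $\lambda_l$, and put

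$$A_l=\sqrt{\lambda_l}V_l,\qquad\Psi=\sum_{l\le mn}A_l^2+\frac{\mathcal E_m}nI,\qquad\psi(d)=d^*\Psi d.$$

Note that $\operatorname{tr}\Psi=2\mathcal E_m$.

**Proposition 3.1 (Candidate List)** *In time $(4n)^{O(m^2)}\mathrm{poly}(p)$ one can sample a list $\mathcal N$ of density matrices with the following property. For each fixed unit vector $d$, with probability at least $1-1/(2mn)$, some $P\in\mathcal N$ satisfies*

$$\|dd^*-P\|_T^2\le4\psi(d)/m.$$

**Proof** See Appendix A.4. ∎

Given symmetric matrices $C_z$, consider the semidefinite program

$$\max\ \sum_z\operatorname{tr}(C_zX_z)\quad\text{subject to}\quad X_z\succeq0,\ \ \sum_zX_z=I. \tag{5}$$

The eigenvectors and positive eigenvalues of the $X_z$ form a frame. Each of its vectors inherits a label $z$.

**Algorithm.** Sample $\mathcal N$, and write $b_P=\|P\|_T^2$.

1. Solve (5) with $C_P=2T(P)-b_PI$ for $P\in\mathcal N$. Round by Proposition 2.2.
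2. Solve (5) with $C_{P,\eta}=(\rho b_P-\eta)I-(T(P)-b_PI)^2/\eta$, where $P\in\mathcal N$ and $\eta=2^i\mathcal E_m/(mn)$ for $0\le i\le\lceil\log_2mn\rceil$. Round by Theorem 2.3, giving each vector the number $b_P$ of its label.
3. Return the better of the two bases, $\widehat W$.

**Theorem 3.2 (Approximation without a Model)** *For every $Y$ and every integer $m\ge1$, the algorithm runs in time $(4n)^{O(m^2)}\mathrm{poly}(p)$, and*

$$\mathbb EF(\widehat W)\ge\max\Big\{\tfrac13\mathrm{OPT},\ \max_{D\in\mathsf O(n)}\big[\rho F(D)-3R(D)\big]\Big\}-\frac{80\,\mathcal E_m}{\sqrt m}.$$

**Proof** See Appendix A.5. ∎

The error term can also be small at linear sparsity. For the Bernoulli–Gaussian population with rate $\theta$ and dictionary $D$,

$$T(X)=3\theta(1-\theta)\sum_i(d_i^*Xd_i)d_id_i^*+\theta^2\big(2X+(\operatorname{tr}X)I\big).$$

Hence $\mathcal E_m\le(1+m\theta)\mathrm{OPT}$. For $\theta\le1/m$, the relative error is $O(m^{-1/2})$ in every dimension.

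### 3.3 A Matching Lower Bound

**Theorem 3.3 (Hardness above $\rho$)** *For every $\varepsilon\in(0,1)$ there is an $s$ such that the following cases are NP-hard to distinguish under randomized reductions, for matrices $Y$ with $p\le sn$ unit columns.*

- *Yes: some $n$ columns form $D\in\mathsf O(n)$ with $R(D)\le\varepsilon n$, and $n\le F(D)\le\mathrm{OPT}\le(1+\varepsilon)n$.*
- *No: $\mathrm{OPT}\le(\rho+\varepsilon)n$.*

**Proof** See Appendix A.6. ∎

Rounding the entries to polynomially many bits changes $F$ and $R$ negligibly. In the Yes case every column is already a nearly optimal single direction. The difficulty lies in choosing $n$ of them that are orthogonal.

**Corollary 3.4 (The Threshold)** *For fixed $s$ and $\varepsilon$, a polynomial-time algorithm attains expected ratio $1/3-\varepsilon$ on effectively $s$-sparse data, and $\rho-5\varepsilon$ if the data are also $\varepsilon$-aligned. Conversely, for every $\varepsilon$ there is an $s$ such that ratio $\rho+\varepsilon$ on effectively $s$-sparse, $\varepsilon$-aligned data implies $\mathrm{NP}\subseteq\mathrm{BPP}$.*

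**Proof** Apply Theorem 3.2 with $m\ge(80s/\varepsilon)^2$. Alignment gives $F(D)\ge(1-\varepsilon)\mathrm{OPT}$ and $R(D)\le\varepsilon\mathrm{OPT}$. For the converse, apply Theorem 3.3 with $\varepsilon/2$. Its Yes instances are effectively $s$-sparse and $\varepsilon$-aligned. ∎

## 4 Conclusion and Discussions

On sparse data, $\ell^4$-maximization has a constant-factor approximation without any generative model. On aligned data, the exact computational price of orthogonality is $(8/3\pi)^4$, and the projection step of MSP attains it.

Three limitations remain. For unaligned data we only locate the best ratio in $[1/3,\rho]$, because Theorem 2.3 controls the component of $w_a$ along $u_a$ and nothing else. The running time has a very large exponent, so the result concerns complexity and we report no experiments. Finally, we prove nothing about MSP started at random.

## A Proofs of Sections 2 and 3

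We write $\mathrm{Ent}(\alpha)=-\alpha\ln\alpha-(1-\alpha)\ln(1-\alpha)$ and

$$\varphi(\alpha)=\int_0^\alpha\ln(1-\tau)\,d\tau=-\alpha-(1-\alpha)\ln(1-\alpha).$$

Applying $\int_0^\infty\ln(1+\sigma^2/t^2)\,dt=\pi\sigma$ to each singular value gives the Coulson-type formula

$$\|H\|_*=\frac1\pi\int_0^\infty\ln\det(I+H^*H/t^2)\,dt. \tag{6}$$

### A.1 Proof of Proposition 2.1

The function $N=f^{1/4}$ is a seminorm. Let $\gamma_i$ be its maximum over unit vectors orthogonal to $u_1,\dots,u_{i-1}$. The $\gamma_i$ are nonincreasing.

Fix a unit vector $w$. Choose $h$ with $\langle h,w\rangle=N(w)$ and $\langle h,\cdot\rangle\le N$, and put $h_i=\langle h,u_i\rangle$. Testing $h$ against its projection on $\mathrm{span}(u_i,\dots,u_n)$ gives $t_i:=\sum_{l\ge i}h_l^2\le\gamma_i^2$. So for $\lambda>0$,

$$\sum_i\frac{h_i^2}{\lambda^2+\gamma_i^4}\le\sum_i\int_{t_{i+1}}^{t_i}\frac{dx}{\lambda^2+x^2}\le\frac\pi{2\lambda}.$$

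By Cauchy–Schwarz, $N(w)^2\le\frac\pi{2\lambda}\big(\lambda^2+\sum_i\gamma_i^4\langle u_i,w\rangle^2\big)$. Optimizing over $\lambda$ gives

$$f(w)\le\pi^2\sum_i\gamma_i^4\langle u_i,w\rangle^2.$$

Sum over $w_1,\dots,w_k$. By Ky Fan's principle the result is at most $\pi^2\sum_{i\le k}\gamma_i^4$, and $\gamma_i^4\le f(u_i)/\alpha$. ∎

### A.2 Proof of Proposition 2.2

The frame identity gives $\mathbb E[q_{j+1}q_{j+1}^*\mid Q_j]=Q_j/(n-j)$. By induction,

$$\mathbb EQ_j=(1-j/n)I,\qquad\mathbb P(a\text{ is pick }j+1)=c_a/n,\qquad\mathbb P(a\in S)=c_a. \tag{7}$$

With $0/0=0$, Cauchy–Schwarz and the convexity of $N^2$ give

$$\mathbb E\frac{N(Q_ju_a)^4}{\|Q_ju_a\|^2}\ge\frac{\big(\mathbb EN(Q_ju_a)^2\big)^2}{\mathbb E\|Q_ju_a\|^2}\ge(1-j/n)^3f(u_a).$$

Multiply by $c_a/(n-j)$ and sum over $a$. This yields

$$\mathbb Ef(q_{j+1})\ge\frac1n(1-j/n)^2\sum_ac_af(u_a).$$

Finally, $\frac1n\sum_{j=0}^{n-1}(1-j/n)^2\ge\frac13$. ∎

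### A.3 Proof of Theorem 2.3

Write $U_J=[u_a]_{a\in J}$.

**Step 1: Distances in a random order.** An ordered sample with underlying set $S$ has probability $\frac1{n!}\det(U_S)^2\prod_{a\in S}c_a$. Given $S$, the order is therefore uniform. So we may attach independent uniform labels $\tau_a\in[0,1]$ to the elements of $S$ and take the order of the labels as the order of sampling. The sorted labels are independent of the ordered sample.

Let $\delta_a$ be the squared distance from $u_a$ to the span of the earlier vectors. The sampling rule gives

$$\mathbb E\big[\mathbf 1\{a\text{ is pick }j+1\}/\delta_a\big]\le c_a/(n-j).$$

By (7), the conditional mean of $1/\delta_a$ in this position is at most $n/(n-j)$. Given $a\in S$ and $\tau_a=\tau$, the number $j$ of earlier vectors is $\mathrm{Binomial}(n-1,\tau)$. Hence

$$\mathbb E[1/\delta_a\mid a\in S,\ \tau_a=\tau]\le\frac{1-\tau^n}{1-\tau}\le\frac1{1-\tau}.$$

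By Jensen's inequality,

$$\mathbb E[\ln\delta_a\mid a\in S,\ \tau_a=\tau]\ge\ln(1-\tau). \tag{8}$$

**Step 2: An entropy bound.** Fix $t>0$ and numbers $\alpha_a\in[0,1)$, with $\alpha_a=0$ if $b_a=0$. Let $J=\{a\in S:\tau_a\le\alpha_a\}$.

Removing vectors from a span can only increase distances to it, so $\det(U_J^*U_J)\ge\prod_{a\in J}\delta_a$. By (7) and (8),

$$\mathbb E\ln\det(U_J^*U_J)\ge\sum_ac_a\varphi(\alpha_a).$$

Expanding in principal minors,

$$\det(I+H^*H/t^2)=\sum_{K\subseteq S}\omega_K,\qquad\omega_K=\det(U_K^*U_K)\prod_{a\in K}\frac{b_a^2}{t^2}.$$

By Gibbs' inequality, $\ln\sum_K\omega_K$ is at least $\mathbb E[\ln\omega_J\mid S]$ plus the entropy of $J$ given $S$. That entropy is $\sum_{a\in S}\mathrm{Ent}(\alpha_a)$. Taking expectations and optimizing each $\alpha_a$ gives

$$\mathbb E\ln\det(I+H^*H/t^2)\ge\sum_ac_a\Lambda(b_a^2/t^2),\qquad\Lambda(z)=\max_\alpha\big[\mathrm{Ent}(\alpha)+\alpha\ln z+\varphi(\alpha)\big]. \tag{9}$$

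**Step 3: Integration.** At $z=t^{-2}$, the maximizer $\alpha(t)$ solves $t=(1-\alpha)/\sqrt\alpha$. Also $\Lambda(0)=0$ and $z\Lambda'(z)=\alpha$. By Fubini's theorem,

$$\int_0^\infty\Lambda(t^{-2})\,dt=2\int_0^\infty\alpha(t)\,dt=2\int_0^1\frac{1-\alpha}{\sqrt\alpha}\,d\alpha=\frac83.$$

Together with (6) and (9), this proves the first inequality in (4).

For the second, use $x^4\ge4\kappa^3x-3\kappa^4$ to get

$$\sum_{a\in S}b_a\langle u_a,w_a\rangle^4\ge4\kappa^3\|H\|_*-3\kappa^4\sum_{a\in S}b_a.$$

Take expectations and apply (7). ∎

### A.4 Proof of Proposition 3.1

Put $\mathcal A(X)=(\operatorname{tr}A_lX)_{l\le mn}$. Since $\lambda_{mn+1}\le\mathcal E_m/(mn)$,

$$\|X\|_T^2\le\|\mathcal A(X)\|^2+\frac{\mathcal E_m}{mn}\|X\|_F^2. \tag{10}$$

For $\beta=2^i\mathcal E_m/n$ with $0\le i\le\lceil\log_22n\rceil$, define

$$K_\beta=\{\mathcal A(P):P\text{ a density matrix},\ \operatorname{tr}\Psi P\le\beta\},\qquad\sigma=\frac{\sqrt\beta}{4m\sqrt{\ln4n}}.$$

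If $K_\beta$ is nonempty, repeat the following $\lceil2(4n)^{16m^2}\ln(2mn)\rceil$ times. Draw a point from $\mathcal N(0,\sigma^2I)$, project it on the convex set $K_\beta$, and add a corresponding $P$ to the list.

Fix $d$, and choose $\beta\in[\psi(d),2\psi(d)]$. Then $x=\mathcal A(dd^*)$ lies in $K_\beta$, and $\|x\|^2\le\beta$.

Let $g$ be standard Gaussian. For fixed $\vartheta>0$, Lemma B.1 and Markov's inequality show that, with probability at least $3/4$,

$$\sum_lg_lA_l\preceq\frac\vartheta2\Psi+\frac{\ln4n}\vartheta I.$$

With $\vartheta=\sqrt{2\ln(4n)/\beta}$, this gives $\langle g,z\rangle\le\sqrt{2\beta\ln4n}$ for all $z\in K_\beta$. Also $|\langle g,x\rangle|\le2\sqrt\beta$ with probability at least $3/4$.

When both events hold, the projection $z$ of $x+\sigma g$ on $K_\beta$ satisfies

$$\|z-x\|^2\le\sigma\langle g,z-x\rangle\le4\sigma\sqrt{\beta\ln4n}=\beta/m.$$

At such points $x+\sigma g$, the density of $\mathcal N(0,\sigma^2I)$ relative to $\mathcal N(x,\sigma^2I)$ is

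$$\exp\Big(-\frac{\langle g,x\rangle}\sigma-\frac{\|x\|^2}{2\sigma^2}\Big)\ge(4n)^{-16m^2}.$$

So each trial succeeds with probability at least $\frac12(4n)^{-16m^2}$, and all trials fail with probability at most $1/(2mn)$. On success, (10) and $\|dd^*-P\|_F^2\le2$ give

$$\|dd^*-P\|_T^2\le\frac\beta m+\frac{2\mathcal E_m}{mn}\le\frac{4\psi(d)}m.\qquad∎$$

### A.5 Proof of Theorem 3.2

Write $V_1$ and $V_2$ for the values of the two semidefinite programs.

**Step 1: Rounding.** Fix $P$, and let $G=T(P)\succeq0$ and $b=b_P$. Expanding $\|ww^*-\vartheta P\|_T^2\ge0$ gives

$$f(w)\ge2\vartheta\,w^*Gw-\vartheta^2b. \tag{11}$$

With $\vartheta=1$, the first frame has value at least $V_1$. By Proposition 2.2, the first basis has expected objective at least $V_1/3$.

For unit vectors $u,w$, put $x=\langle u,w\rangle$ and $e=(G-bI)u$. Since $(w-xu)^*G(w-xu)\ge0$,

$$w^*Gw\ge bx^2+\langle e,2xw-x^2u\rangle.$$

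Moreover $x^4\|2xw-x^2u\|^2=4x^6-3x^8\le1$. So (11) with $\vartheta=x^2$ gives

$$f(w)\ge bx^4-2\|e\|\ge bx^4-\eta-\|e\|^2/\eta.$$

By Theorem 2.3 and (7), the second basis has expected objective at least $V_2$.

**Step 2: Comparison with a basis.** Fix $D\in\mathsf O(n)$, and suppose each column has a candidate as in Proposition 3.1. Assigning each $d_id_i^*$ to a label gives a feasible point of (5). Recall that $\sum_i\psi(d_i)=2\mathcal E_m$.

Let $d$ be a column, $P$ its candidate, and $\psi=\psi(d)$. Then $d^*C_Pd=f(d)-\|dd^*-P\|_T^2$. Therefore

$$V_1\ge F(D)-8\mathcal E_m/m.$$

For every unit $v$, (10) gives $\|(dv^*+vd^*)/2\|_T^2\le\psi$. In particular $f(d)\le\psi$. Cauchy–Schwarz for $\|\cdot\|_T$ then yields

$$\|T(dd^*-P)d\|\le\frac{2\psi}{\sqrt m},\qquad|b_P-f(d)|\le\frac{8\psi}{\sqrt m}.$$

Since $T(dd^*)d=Y(Y^*d)^{\circ3}$, the vector $e=(T(P)-b_PI)d$ satisfies

$$\|e\|\le r(d)+10\psi/\sqrt m.$$

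Also $\|e\|\le\lambda_1\le\mathcal E_m$. So some $\eta$ in the grid has $\eta+\|e\|^2/\eta\le3\|e\|+2\mathcal E_m/(mn)$. Summing over the columns,

$$V_2\ge\rho F(D)-3R(D)-78\,\mathcal E_m/\sqrt m.$$

**Step 3: Conclusion.** Apply Step 2 to a maximizer of $F$ and to a maximizer of $\rho F-3R$. All $2n$ columns have candidates with probability at least $1-1/m$. Since $0\le F\le\mathcal E_m$, failure costs at most $\mathcal E_m/m$ in expectation. The remaining slack of $\mathcal E_m/\sqrt m$ absorbs the accuracy of the convex programs. ∎

### A.6 Proof of Theorem 3.3

Put $\varepsilon_1=(\varepsilon/16)^2$, and take $\varepsilon_2$ from Lemma B.4. Start from a coverage instance $\Omega_1,\dots,\Omega_M\subseteq\Omega$ as in Lemma B.3, with $M\le sk$. All $o(1)$ terms refer to growing instance size.

**Step 1: Construction.** Let $L=(M|\Omega|)^7$, $n=L|\Omega|$ and $\ell=n/k$. Index the coordinates of $\mathbb R^n$ by $\Omega\times[L]$.

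For each $x\in[M]$, let $Y_x\in\mathbb R^{n\times\ell}$ contain an independent Haar orthogonal matrix in the rows $\Omega_x\times[L]$, and zeros elsewhere. Set $Y=[Y_1,\dots,Y_M]$. Then $p=M\ell\le sn$ and $\|Y\|^2\le M$.

With probability $1-o(1)$, distinct columns have inner product at most $\ell^{-1/3}$ in absolute value. Assume this event.

For a unit vector $w$, at most $2M^2/\varepsilon$ columns have $\langle y,w\rangle^2>\varepsilon/(2M)$. Their Gram matrix has norm $1+o(1)$, so they contribute at most $1+o(1)$ to $f(w)$. The others contribute at most $\varepsilon/2$. Hence

$$f(w)\le1+\varepsilon\le2. \tag{12}$$

**Step 2: The Yes case.** The blocks of a partition of $\Omega$ form some $D\in\mathsf O(n)$. Each column $d$ has $f(d)\ge1$ and

$$r(d)\le\Big\|\sum_{y\ne d}\langle y,d\rangle^3y\Big\|\le M\ell^{-2/3}=o(1).$$

Together with (12), this proves the Yes case. From now on, assume the No case.

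**Step 3: Discretization.** Let $\nu=\varepsilon/(16s)$, and fix $W\in\mathsf O(n)$. The entries $z$ of $Y^*W$ satisfy $|z|\le1$ and $\sum z^2=p$. Round each toward zero to a multiple $\tilde z$ of $\nu$. Then

$$z^4\le\tilde z^4+4\nu z^2\le4\tilde z^3z-3\tilde z^4+4\nu z^2.$$

Let $B\in\mathbb R^{p\times n}$ have entries $\tilde z^3$, and let $b_i$ be its Euclidean column norms. Since $\|\cdot\|_2\le\|\cdot\|_{4/3}$,

$$F(W)\le4\|YB\|_*-3\sum_ib_i^{4/3}+\varepsilon n/4. \tag{13}$$

By (12), $b_i^2\le2$. The matrix $B$ has at most $p/\nu^2$ nonzero entries, drawn from a fixed finite set. So it belongs to a deterministic family $\mathfrak B$ of such matrices, with $\ln|\mathfrak B|=O(n\ln n)$.

**Step 4: Expected determinants.** Fix $B\in\mathfrak B$, and put $H=YB$. Expectations below are over the unconditioned Haar matrices. Let $e_j$ denote the $j$-th elementary symmetric function of the eigenvalues.

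The law of $Y$ is invariant under column sign changes. So the cross terms in the Cauchy–Binet expansion vanish in expectation, and

$$\mathbb Ee_j(H^*H)=\sum_{|K|=j}\det(B_KB_K^*)\ \mathbb E\det(Y_K^*Y_K).$$

Here $K$ selects columns of $Y$ and rows of $B$.

Suppose $K$ contains $j_x$ columns of $Y_x$. Expand each maximal minor of $Y_K$ along these column blocks. Row sign changes within each block remove the cross terms. A squared minor of order $j_x$ of an $\ell\times\ell$ Haar matrix has mean $\binom\ell{j_x}^{-1}$. Therefore $\mathbb E\det(Y_K^*Y_K)$ equals the disjointness probability $\mathrm{Dis}(j_1,\dots,j_M)$ of Lemma B.4.

Hadamard's inequality gives

$$\sum_{|K|=j}\det(B_KB_K^*)=e_j(B^*B)\le e_j(\operatorname{diag}(b_i^2)).$$

For every $\omega>0$ we have $\varphi(\alpha)\le\alpha\ln\omega+\omega-1-\ln\omega$. Applying Lemma B.4 and summing over $j$,

$$\ln\mathbb E\det(I+H^*H/t^2)\le\sum_i\ln(1+\omega b_i^2/t^2)+n(\omega-1-\ln\omega)+\varepsilon_1n. \tag{14}$$

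Since $\mathrm{Dis}\le1$, the left side is also at most $2n/t^2$.

**Step 5: Integration.** Choose $\omega=\omega(t)\in(0,1)$ by $t=\kappa^3\omega/\sqrt{1-\omega}$. Integration by parts gives

$$\frac1\pi\int_0^\infty(\omega-1-\ln\omega)\,dt=\frac{\kappa^3}\pi\int_0^1\sqrt{1-\omega}\,d\omega=\frac{\kappa^4}4.$$

For $b>0$, put $v=b/\kappa^3$ and $a=v^2-1$. Integrating by parts and substituting $\xi=\sqrt{1-\omega}$,

$$\frac1\pi\int_0^\infty\ln(1+\omega b^2/t^2)\,dt=\frac{2\kappa^3v^2}\pi\int_0^1\frac{d\xi}{1+a\xi^2}.$$

Bernoulli's inequality $(1+z)^{1/3}\le1+z/3$ shows that

$$\frac d{d\xi}\Big[\xi(1+a\xi^2)^{-1/3}\Big]=\frac{1+a\xi^2/3}{(1+a\xi^2)^{4/3}}\ge\frac1{1+a\xi^2}.$$

So the integral over $\xi$ is at most $v^{-2/3}$, and the whole expression is at most $\frac{2\kappa^3}\pi v^{4/3}=\frac34b^{4/3}$.

Now apply (6) and Jensen's inequality. Use (14) for $t\le\varepsilon_1^{-1/2}$, and the bound $2n/t^2$ for larger $t$. The first two terms of (14) are nonnegative, so their integrals may be extended to all $t$. We obtain

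$$\mathbb E\|YB\|_*\le\tfrac34\sum_ib_i^{4/3}+\tfrac14\rho n+\sqrt{\varepsilon_1}\,n. \tag{15}$$

**Step 6: Uniformity.** The map $Y\mapsto\|YB\|_*$ is $\sqrt{2n}$-Lipschitz in the Frobenius norm. The determinants of the $M$ Haar matrices can be changed by flipping at most $M$ columns. Conditioning on them therefore moves the mean by at most $2\sqrt{2Mn}=o(n)$.

By Lemma B.2, $\|YB\|_*$ exceeds its mean by $\varepsilon n/16$ with probability at most $e^{-c\varepsilon^2\ell n}$, for an absolute constant $c>0$. Since $\ell/\ln n\to\infty$, a union bound covers all of $\mathfrak B$.

Combining this with (13) and (15), with probability $1-o(1)$ we have $F(W)\le(\rho+3\varepsilon/4)n$ for every $W\in\mathsf O(n)$. ∎

## B Related Lemmas and Inequalities

**Lemma B.1 (Matrix Gaussian Series)** *For symmetric $n\times n$ matrices $A_l$ and independent standard Gaussians $g_l$,*

$$\mathbb E\operatorname{tr}\exp\Big(\sum_lg_lA_l-\tfrac12\sum_lA_l^2\Big)\le n.$$

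**Proof** Apply $\mathbb E\operatorname{tr}e^{H+X}\le\operatorname{tr}e^{H+\ln\mathbb Ee^X}$ (Tropp, 2012, Corollary 3.3) to each summand, using $\ln\mathbb Ee^{gA}=A^2/2$. ∎

**Lemma B.2 (Haar Concentration)** *Take independent Haar matrices in $\mathsf O(\ell)$, each conditioned on its determinant. If $G$ is a $\lambda$-Lipschitz function of them in the joint Frobenius norm, then*

$$\mathbb P(G\ge\mathbb EG+t)\le e^{-(\ell-2)t^2/(24\lambda^2)}.$$

**Proof** See Meckes (2019), Theorem 5.17. ∎

**Lemma B.3 (Hardness of Coverage)** *For every $\varepsilon_2>0$ there is an $s$ such that the following is NP-hard. Given $k$ and $M\le sk$ subsets $\Omega_x\subseteq\Omega$, each of size $|\Omega|/k$, distinguish two cases.*

- *Yes: some $k$ of the sets partition $\Omega$.*
- *No: for every $c$, any $c$ of the sets leave at least a fraction $e^{-c/k}-\varepsilon_2$ of $\Omega$ uncovered.*

**Proof** This is the maximum coverage construction of Feige (1998), in the form recorded by Feige et al. (2004). That form gives uncovered fraction at least $(1-1/k)^c-\varepsilon$ for $c\le c_0k$, with $\varepsilon$ and $c_0$ arbitrary constants. We may assume $k$ is large, and our statement is vacuous for $c\ge k\ln(1/\varepsilon_2)$. The construction has one set for each prover, question and answer. Its $k$ is the number of prover–question pairs, and the number of answers is constant. Hence $M\le sk$. ∎

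Let $\mathrm{Dis}(j_1,\dots,j_M)$ be the probability that independent uniform $j_x$-subsets of $\Omega_x\times[L]$ are pairwise disjoint. The next lemma compares it with a Poisson model, in the spirit of Barman et al. (2021).

**Lemma B.4 (Disjointness in the No Case)** *For every $\varepsilon_1>0$ there is an $\varepsilon_2>0$ with the following property. In all large No instances, with $L,n,\ell$ as in Appendix A.6, and for all $j_x\le\ell$ with $j=\sum_xj_x\le n$,*

$$\mathrm{Dis}(j_1,\dots,j_M)\le\exp\big(n[\varphi(j/n)+\varepsilon_1]\big).$$

**Proof** Put $\phi_x=j_x/\ell$ and $\alpha=j/n=\frac1k\sum_x\phi_x$. Replacing $j_x$ by $\lfloor(1-\delta)j_x\rfloor$ can only increase $\mathrm{Dis}$. For small $\delta=\delta(\varepsilon_1)$, it changes $\varphi(\alpha)$ by at most $\varepsilon_1/2$. So it suffices to prove the bound with $\varepsilon_1/2$ when $\alpha$ and all $\phi_x$ are at most $1-\delta$.

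*Counting.* Let $o_x=\phi_x/(1-\phi_x)$, and for $e\in\Omega$ let $Z_e=\sum_{x:\,e\in\Omega_x}o_x$. The number of disjoint choices is the coefficient of $\prod_xz_x^{j_x}$ in

$$\prod_{e\in\Omega}\Big(1+\sum_{x:\,e\in\Omega_x}z_x\Big)^L.$$

Bound this coefficient by evaluating at $z_x=o_x/(1-\alpha)$. Using $\binom\ell{j_x}\ge e^{\ell\,\mathrm{Ent}(\phi_x)}/(\ell+1)$, we get

$$\frac1n\ln\mathrm{Dis}\le\mathbb E_e\ln(1-\alpha+Z_e)-\frac1k\sum_x\ln(1+o_x)-(1-\alpha)\ln(1-\alpha)+o(1), \tag{16}$$

where $e$ is uniform in $\Omega$.

*The Poisson model.* Let $Z=\sum_x\xi_xo_x$, with independent $\xi_x\sim\mathrm{Poisson}(1/k)$. By Jensen's inequality,

$$\mathbb E\ln(1-\alpha+Z)-\frac1k\sum_x\ln(1+o_x)\le\ln\mathbb E\Big[(1-\alpha+Z)\prod_x(1-\phi_x)^{\xi_x}\Big]=-\alpha. \tag{17}$$

The last expectation equals $e^{-\alpha}\big(1-\alpha+\frac1k\sum_xo_x(1-\phi_x)\big)=e^{-\alpha}$.

*Comparison.* For $\vartheta>0$, pick each set independently with probability $1-e^{-\vartheta o_x}$. The expected uncovered fraction is $\mathbb E_ee^{-\vartheta Z_e}$. The No condition and Jensen's inequality give

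$$\mathbb E_ee^{-\vartheta Z_e}\ge\exp\Big(-\frac1k\sum_x(1-e^{-\vartheta o_x})\Big)-\varepsilon_2=\mathbb Ee^{-\vartheta Z}-\varepsilon_2.$$

Also $\mathbb E_ee^{-\vartheta Z_e}\ge1-\vartheta/\delta$, because $\mathbb E_eZ_e\le1/\delta$. Frullani's formula $\ln(u/v)=\int_0^\infty(e^{-\vartheta v}-e^{-\vartheta u})\,d\vartheta/\vartheta$ now yields

$$\mathbb E_e\ln(1-\alpha+Z_e)-\mathbb E\ln(1-\alpha+Z)\le\int_0^\infty e^{-\delta\vartheta}\min\Big\{\varepsilon_2,\frac\vartheta\delta\Big\}\frac{d\vartheta}\vartheta\le\frac{\sqrt{\pi\varepsilon_2}}\delta.$$

With (16) and (17), this gives $\frac1n\ln\mathrm{Dis}\le\varphi(\alpha)+\sqrt{\pi\varepsilon_2}/\delta+o(1)$. Choose $\varepsilon_2$ so that $\sqrt{\pi\varepsilon_2}/\delta\le\varepsilon_1/4$. ∎
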